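# Limits of level and loss selection in reproducing kernel-based functional linear expectile regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex M-estimation; expectile regression; functional data analysis; lower bound; reproducing kernel Hilbert space.

*MSC 2020:* Primary 62G08; secondary 62R10.

*Abstract:* When the errors of a scalar-on-function linear model are independent of the predictor, all expectile levels share one slope. The level, and indeed the loss, then becomes a tuning parameter. In this article, we determine how far such tuning can improve the prediction rate $n^{-2r/(2r+1)}$ of the reproducing kernel estimator of Liu et al. (2022). We assume Gaussian predictors, independent and identically distributed errors, eigenvalues of order $k^{-2r}$, and a squared-norm penalty. We find the exact best rate over all convex losses for every error distribution, and over all expectile levels under a moment condition on the tails. The lower bounds hold even if the loss and the penalty weight are chosen with knowledge of both the data and the true slope. For log-concave errors, no convex loss beats the best expectile level by more than a factor of order $(\log n)^{2r/(2r+1)}$, and gamma errors with shape 2 attain this factor. For Beta(5, 1) errors, an extreme level improves the rate to $n^{-2r/(r+1)}$. We also exhibit errors for which this faster rate is attainable, but no convex loss improves on the original one.

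## 1. INTRODUCTION

Regression errors in functional data analysis are often skewed, and their support is often bounded on one side. Expectile regression (Newey & Powell, 1987) accommodates asymmetry by weighting positive and negative squared residuals differently. Liu et al. (2022) combined this loss with the reproducing kernel Hilbert space (RKHS) approach of Cai & Yuan (2012). At a fixed level $\tau$, they obtained the minimax rate $n^{-2r/(2r+1)}$ for squared prediction error, where $r$ describes the joint eigenvalue decay of the reproducing and covariance kernels.

Their lower bound is proved for asymmetric normal errors, so it leaves room for improvement under other distributions. Their third simulation study, which uses gamma and Beta(5, 1) errors, suggests where to look: prediction error depends on $\tau$, although the slope being estimated does not. It is natural to ask how much can be gained by optimizing $\tau$, and how much more by changing the loss altogether. We study these questions in the model

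$$Y=a_0+\int_{\mathcal T}X(t)\beta_0(t)\,dt+\varepsilon, \tag{1}$$

where $X$ is a centred, square-integrable process on a compact set $\mathcal T$, and $\varepsilon$ is independent of $X$ with a fixed distribution $F$. The data are $n$ independent copies of $(X,Y)$.

The choice of a convex loss has been studied mainly in finite dimensions. In fixed dimension, Feng et al. (2024) characterized the smallest asymptotic variance of a convex M-estimator through their antitonic information. With dimension proportional to $n$, Bean et al. (2013) found the best loss for log-concave errors. Donoho & Montanari (2016) and Taheri, Pedarsani & Thrampoulidis (2021) derived Fisher information bounds in the same regime. These results concern limiting constants.

A second line of work concerns rates. Regular errors lead to the usual minimax rates (Zhao & Yang, 2023), whereas errors with a sharp endpoint allow faster ones (Hall & Van Keilegom, 2009; Jirak, Meister & Reiß, 2014). Endpoints can be exploited through extreme quantile levels (Chernozhukov, 2005) or by tuning a power loss (Kao, Xu & Zhang, 2024). For symmetric log-concave errors, adaptive procedures are available for location estimation (Compton & Valiant, 2025; Wang & Gao, 2026) and for finite-dimensional regression (Compton & Schramm, 2026). To our knowledge, the best rate available to penalized expectile regression, or to penalized convex M-estimation, has not been identified for general errors in an infinite-dimensional model.

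In this article, we identify both rates for Gaussian predictors and the squared-norm penalty. Each is determined by a divergence between two translates of $F$, computed using only the derivatives of the permitted losses. The result for convex losses requires nothing of $F$, while the result for expectiles requires a tail condition. The main contribution is the lower bound. It produces a ball around the true slope that, with probability tending to one, contains no estimate from the entire class. It therefore applies to every data-driven rule for selecting the level, loss, or penalty weight.

Section 2 states the lower and upper bounds. Section 3 compares expectile losses with general convex losses, and Section 4 computes the rates in five examples. Section 5 discusses the scope of the results. The theorems and corollaries are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or $\mathcal L_2$ inner product, and $w_+=\max(w,0)$. Constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $F$ and on the constants in our assumptions.

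## 2. THEORETICAL PROPERTIES

We first define the two classes of estimators and state our assumptions. We then give matching bounds for each class.

### 2.1. Expectile Losses and Convex Losses

The expectile loss at level $\tau\in(0,1)$ is $r_\tau(w)=|\tau-\mathbb 1(w<0)|w^2$. Let $\mathcal L_{\rm ex}=\{r_\tau:0<\tau<1\}$, and let $\mathcal L_{\rm cv}$ be the set of all convex functions $\ell:\mathbb R\to\mathbb R$. Given an RKHS $\mathcal H(K)$ with norm $\|\cdot\|_K$, define

$$\hat\beta_{\ell,\lambda,a}=\arg\min_{\beta\in\mathcal H(K)}\ \frac1n\sum_{i=1}^n\ell\big(Y_i-a-\langle X_i,\beta\rangle\big)+\lambda\|\beta\|_K^2 \tag{2}$$

for $\lambda>0$ and $a\in\mathbb R$. The estimator analyzed by Liu et al. (2022) corresponds to $\ell=r_\tau$ and $a=0$. We write $\hat\beta_{\ell,\lambda}$ when the objective is also minimized over $a$.

We associate a class of score functions with each class of losses. Let $\mathcal S_{\rm cv}$ contain all continuous nondecreasing functions on $\mathbb R$, and let

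$$\mathcal S_{\rm ex}=\{w\mapsto c_+(w-a)_+-c_-(a-w)_+:\ a\in\mathbb R,\ c_+,c_-\ge0\}.$$

We omit the subscript in statements that apply to both classes.

### 2.2. Assumptions and the Critical Radius

Let $C$ be the covariance kernel of $X$. Prediction error is measured by $\|\beta\|_C^2=E\langle X,\beta\rangle^2$. Let $v_1\ge v_2\ge\cdots$ be the positive eigenvalues of $L_{K^{1/2}}L_CL_{K^{1/2}}$, with orthonormal eigenfunctions $\zeta_k$, where $L_R$ denotes the integral operator with kernel $R$.

- (A1) $v_k\asymp k^{-2r}$ for some $r>1/2$.
- (A2) $E\langle X,f\rangle^4\lesssim(E\langle X,f\rangle^2)^2$ for all $f\in\mathcal L_2$.
- (A3) The variance of $\varepsilon$ is finite and positive. For some $c_0$, and for every $a$ with $\mathbb P(\varepsilon>a)>0$,
$$E\{(\varepsilon-a)^2\mid\varepsilon>a\}\le c_0\{E(\varepsilon-a\mid\varepsilon>a)\}^2.$$
The same holds for $-\varepsilon$.

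Assumptions A1 and A2 are those of Liu et al. (2022). The restriction $r>1/2$ is automatic because the eigenvalues are summable, and Gaussian processes satisfy A2. Assumption A3 is used only for expectiles. It holds with $c_0=2$ for every log-concave density, since the excess over a threshold then has a nondecreasing hazard rate (Barlow & Proschan, 1975).

For $u>0$ and $\phi\in\mathcal S$, put

$$A_u(\phi)=E\{\phi(\varepsilon+u)-\phi(\varepsilon-u)\},\qquad B_u(\phi)=E\{\phi(\varepsilon+u)^2+\phi(\varepsilon-u)^2\}.$$

With the convention $0/0=0$, define

$$\Gamma(u)=\Gamma(u;F)=\sup_{\phi\in\mathcal S:\,B_u(\phi)<\infty}\frac{A_u(\phi)^2}{B_u(\phi)},\qquad u_n=\inf\{u>0:n\Gamma(u)\ge u^{-1/r}\}. \tag{3}$$

Without any restriction on $\phi$, the supremum would be the Le Cam (triangular) divergence between the laws of $\varepsilon+u$ and $\varepsilon-u$. The restriction to monotone scores makes $\Gamma_{\rm cv}(u)/u^2$ a finite-difference analogue of the antitonic information of Feng et al. (2024).

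We always have $\Gamma\le2$. For $u\le1$, the score $\arctan$ gives $\Gamma_{\rm cv}(u)\gtrsim u^2$, and under A3 a linear score gives $\Gamma_{\rm ex}(u)\gtrsim u^2$. Hence

$$n^{-r}\lesssim u_n\lesssim n^{-r/(2r+1)}. \tag{4}$$

### 2.3. Convergence Properties

**Theorem 1 (Lower bound).** *Suppose that A1 holds and that $X$ is Gaussian. Let $\mathcal L=\mathcal L_{\rm cv}$ with $F$ arbitrary, or let $\mathcal L=\mathcal L_{\rm ex}$ with $F$ satisfying A3. There are a constant $c>0$ and slopes $\beta_{0,n}$ with $\|\beta_{0,n}\|_K=1$ such that, when $\beta_0=\beta_{0,n}$,*

$$\inf_{\ell\in\mathcal L}\ \inf_{\lambda>0}\ \inf_{a\in\mathbb R}\ \|\hat\beta_{\ell,\lambda,a}-\beta_0\|_C^2\ \ge\ c\,u_n^2$$

*with probability tending to one.*

**Theorem 2 (Upper bound).** *Suppose that A1 and A2 hold. Let $\mathcal L=\mathcal L_{\rm cv}$ with $F$ arbitrary, or let $\mathcal L=\mathcal L_{\rm ex}$ with $F$ satisfying A3. There are $\ell_n\in\mathcal L$ and $\lambda_n>0$, depending only on $F$, $r$, and $n$, such that*

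$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{a_0\in\mathbb R,\ \|\beta_0\|_K\le1}\mathbb P\big\{\|\hat\beta_{\ell_n,\lambda_n}-\beta_0\|_C^2>Mu_n^2\big\}=0.$$

For Gaussian predictors, $u_n^2$ is therefore the exact best worst-case rate within the class. Since the infima in Theorem 1 are taken after the data are drawn, the bound covers cross-validation and losses estimated from residuals. Its convex version also covers composite quantile and expectile regression, because the sum of the losses at their fitted intercepts is again a convex loss.

## 3. CHOICE OF THE EXPECTILE LEVEL

We first determine when tuning the level changes the order of the rate. Define

$$I_{\rm ex}=\sup_{a\in\mathbb R}\ \max\left\{\frac{\mathbb P(\varepsilon>a)^2}{E(\varepsilon-a)_+^2},\ \frac{\mathbb P(\varepsilon<a)^2}{E(a-\varepsilon)_+^2}\right\}.$$

**Corollary 1.** *Assume A3. If $I_{\rm ex}<\infty$, then $u_{n,\rm ex}^2\asymp n^{-2r/(2r+1)}$. If $I_{\rm ex}=\infty$, then $u_{n,\rm ex}^2=o(n^{-2r/(2r+1)})$.*

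Each ratio in $I_{\rm ex}$ can diverge only as $a$ approaches the corresponding end of the support. The possibility of an improvement thus depends only on the tails of $F$.

For log-concave errors, the one-parameter expectile family comes close to the whole convex class.

**Corollary 2.** *If $F$ has a log-concave density, then*

$$u_{n,\rm cv}^2\ \le\ u_{n,\rm ex}^2\ \lesssim\ (\log n)^{2r/(2r+1)}\,u_{n,\rm cv}^2.$$

Example 3 shows that the logarithmic factor cannot be reduced.

## 4. EXAMPLES

Table 1 gives the rates for five choices of $F$. The first three appear in the theory or simulations of Liu et al. (2022). Here $\varphi$ is the standard normal density.

TABLE 1: Exact order of the best squared prediction error for Gaussian predictors under A1.

| | Error distribution | Best expectile level | Best convex loss |
|---|---|---|---|
| 1 | Normal or asymmetric normal | $n^{-2r/(2r+1)}$ | $n^{-2r/(2r+1)}$ |
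| 2 | Beta(5, 1) | $n^{-2r/(r+1)}$ | $n^{-2r/(r+1)}$ |
| 3 | Gamma with shape 2 | $n^{-2r/(2r+1)}$ | $(n\log n)^{-2r/(2r+1)}$ |
| 4 | Equal mixture of $N(0,1)$ and an atom at 0 | $n^{-2r/(2r+1)}$ | $n^{-2r}$ |
| 5 | Density $(1+\frac12\operatorname{sgn}w)\varphi(w)$ | $n^{-2r/(2r+1)}$ | $n^{-2r/(2r+1)}$ |

To verify the entries, note that $\Gamma_{\rm ex}\le\Gamma_{\rm cv}$. If $F$ has a density $f$ and $f_\pm=f(\cdot\mp u)$, the Cauchy–Schwarz inequality gives

$$\Gamma_{\rm cv}(u)\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2. \tag{5}$$

The densities in the first three examples are log-concave and so satisfy A3.

*Example 1.* The Fisher information is finite, so (5) gives $\Gamma_{\rm cv}(u)\lesssim u^2$. Both entries follow from this and (4).

*Example 2.* The density has bounded variation, so (5) gives $\Gamma_{\rm cv}(u)\le\int|f_+-f_-|\lesssim u$. For small $u$, the score $(w-1+u)_+$ has $A_u\asymp u^2$ and $B_u\asymp u^3$. Hence $\Gamma_{\rm ex}(u)\asymp\Gamma_{\rm cv}(u)\asymp u$. Applied to this score, the construction in the proof of Theorem 2 gives $1-\tau_n\asymp n^{-2r/(r+1)}$ and $\lambda_n\asymp n^{-3r/(r+1)}$.

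*Example 3.* As $a\downarrow0$, we have $\mathbb P(\varepsilon<a)\asymp a^2$ and $E(a-\varepsilon)_+^2\asymp a^4$. In the upper tail, $E(\varepsilon-a)_+^2\gtrsim\mathbb P(\varepsilon>a)$. Thus $I_{\rm ex}<\infty$. On the other hand, the score $-1/\max(w,u)$ satisfies

$$A_u\ge2uE(\varepsilon^{-2};\varepsilon\ge2u)\asymp u\log(1/u),\qquad B_u\lesssim u^{-2}\mathbb P(\varepsilon<2u)+E(\varepsilon^{-2};\varepsilon\ge2u)\asymp\log(1/u).$$

This gives $u_{n,\rm cv}^2\lesssim(n\log n)^{-2r/(2r+1)}$, and Corollary 2 gives the reverse inequality.

*Example 4.* For $a\ge0$, the excess over $a$ is that of a normal variable. For $a<0$, we have $E(\varepsilon-a)_+\asymp1+|a|$ and $E(\varepsilon-a)_+^2\asymp1+a^2$. By symmetry, A3 holds and $I_{\rm ex}<\infty$. The score obtained by clipping $w/u$ to $[-1,1]$ has $A_u\ge1$ and $B_u\le2$, so $\Gamma_{\rm cv}\asymp1$. This is the largest gap that (4) permits. The use of the Huber loss for such errors is familiar in finite dimensions (d'Orsi, Novikov & Steurer, 2021).

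*Example 5.* The integrands defining $A_u$ and $B_u$ are nonnegative. Multiplying a density by a function bounded away from zero and infinity therefore changes $\Gamma$ by at most a constant factor. It also preserves A3. Both entries now follow from Example 1.

In this last example, estimators outside the class (2) do better. Suppose that $F$ and $a_0$ are known. The squared Hellinger distance between $f$ and its translate by $s$ is of order $\min(|s|,1)$. The squared Hellinger distance between the laws of $(X,Y)$ under two slopes in the unit ball is thus of order $\|\beta-\beta'\|_C$. By A1, that ball has $\|\cdot\|_C$-metric entropy $O(u^{-1/r})$ at radius $u$. A model covered by $\exp(n\eta^2)$ Hellinger balls of radius $\eta\ge n^{-1/2}$ admits an estimator, with values in the model, whose squared Hellinger risk is $O(\eta^2)$ (Birgé, 1983). Taking $\eta^2\asymp n^{-r/(r+1)}$ gives squared prediction error $O_p(n^{-2r/(r+1)})$.

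## 5. DISCUSSION

In this article, we determined how far the estimator of Liu et al. (2022) can be improved through its level or its loss. The two skewed distributions in their simulations behave differently. Under Beta(5, 1) errors, an extreme level gives a polynomial improvement that no convex loss can surpass. Under gamma errors with shape 2, no level improves the rate, while another convex loss gains the largest factor possible for a log-concave density. These findings concern individual error distributions and are consistent with their minimax theorem.

Theorem 1 uses Gaussian predictors, independence between errors and predictors, and the squared-norm penalty. As Example 5 shows, it is not a bound on all estimators. The tuning in Theorem 2 depends on $F$, and we do not show that a data-driven rule attains $u_n^2$ for every $F$. Constructing such a rule and treating other convex penalties are topics for future work.

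## APPENDIX

Throughout, $n$ is sufficiently large. Write $\beta=L_{K^{1/2}}f$ with $f\perp\ker L_K$, so that $\|\beta\|_K=\|f\|_{\mathcal L_2}$. Define

$$\theta_k(\beta)=\sqrt{v_k}\,\langle f,\zeta_k\rangle,\qquad \xi_{ik}=v_k^{-1/2}\langle L_{K^{1/2}}X_i,\zeta_k\rangle .$$

Then

$$\langle X_i,\beta\rangle=\sum_k\theta_k\xi_{ik},\qquad\|\beta\|_C^2=\sum_k\theta_k^2,\qquad\sum_k\theta_k^2/v_k\le\|\beta\|_K^2 .$$

The $\xi_{ik}$ have mean zero and unit variance. If $X$ is Gaussian, the columns $\xi^k=(\xi_{ik})_{i\le n}$ are independent $N(0,I_n)$ vectors.

We use the following reduction several times. For $\phi\in\mathcal S$, both $\max(\phi,0)$ and $\min(\phi,0)$ belong to $\mathcal S$, and $A_u$ and $B_u$ are additive over these two parts. By the Cauchy–Schwarz inequality, the ratio in (3) is at most the sum of the ratios of the parts. The reflection $\phi\mapsto-\phi(-\cdot)$, $\varepsilon\mapsto-\varepsilon$ exchanges the parts and preserves $\Gamma$. Up to a factor of two, it is thus enough to consider nonnegative scores.

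The nonnegative members of $\mathcal S_{\rm ex}$ are multiples of the hinges $h_{a,u}(w)=(w-a-u)_+$. With $V(a)=E(\varepsilon-a)_+^2$,

$$A_u(h_{a,u})=E\min\{(\varepsilon-a)_+,2u\},\qquad B_u(h_{a,u})=V(a)+V(a+2u). \tag{6}$$

*Proof of Theorem 1.* We will show that the score vector of any accurate fit lies in a small set determined by the errors. No vector in that set can satisfy the optimality condition of an accurate fit. Let $F_n$ be the empirical distribution of the errors.

**Lemma A1.** *(i) For every integer $s\ge1$, $\Gamma(su;F_n)\le2s^2\Gamma(u;F_n)$.*

*(ii) There are events $\mathcal A_n$, determined by the errors and with $\mathbb P(\mathcal A_n)\to1$, on which $n\Gamma(u;F_n)\lesssim n\Gamma(u;F)+\log n$ for all $u>0$.*

*Proof.* For (i), write $A_{su}(\phi)=\sum_{j=0}^{s-1}A_u(\phi_j)$, where $\phi_j=\phi(\cdot+(2j+1-s)u)\in\mathcal S$. On any interval, $\phi^2$ is largest at an endpoint, so $B_u(\phi_j)\le2B_{su}(\phi)$. This proves (i).

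For (ii), let $N(I)$ count the errors in $I$. Let $\mathcal A_n$ be the event that every interval $I\subset\mathbb R$ satisfies

$$N(I)\le2nF(I)+k_n,\qquad nF(I)\le2N(I)+k_n, \tag{7}$$

where the integer $k_n$ is a sufficiently large multiple of $\log n$, rounded up. The quantile transform reduces (7) to the case of uniform variables. Chernoff's bound, applied to the $O(n^2)$ intervals with endpoints in $\{0,1/n,\ldots,1\}$, then gives $\mathbb P(\mathcal A_n)\to1$.

Take a nonnegative $\phi\in\mathcal S$ and put

$$\hat A=\sum_i\{\phi(\varepsilon_i+u)-\phi(\varepsilon_i-u)\},\qquad\hat B=\sum_i\phi(\varepsilon_i+u)^2.$$

It suffices to show that $\hat A^2\lesssim(n\Gamma(u)+k_n)\hat B$.

Let $e$ be the $k_n$th largest error, let $H=\phi(e+u)$, and let $\tilde\phi=\min(\phi,H)$. Then $k_nH^2\le\hat B$. The errors exceeding $e$ contribute at most $(k_n\hat B)^{1/2}$ to $\hat A$. For the others, $\phi$ can be replaced by $\tilde\phi$. By (7),

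$$\hat A\le(k_n\hat B)^{1/2}+\int N([w-u,w+u])\,d\tilde\phi(w)\le2(k_n\hat B)^{1/2}+2nA_u(\tilde\phi). \tag{8}$$

For the convex class, $\tilde\phi\in\mathcal S_{\rm cv}$, and (7) gives

$$nB_u(\tilde\phi)\le2\int_0^{H^2}n\,\mathbb P\{\tilde\phi(\varepsilon+u)^2>y\}\,dy\le4\hat B+2k_nH^2\le6\hat B.$$

Thus $nA_u(\tilde\phi)\le(6n\Gamma(u)\hat B)^{1/2}$, as required.

For the expectile class, take $\phi=h_{a,u}$ and let $p=\mathbb P(\varepsilon>a)$. If $np<8c_0k_n$, then $\hat A^2\le N((a,\infty))\hat B\lesssim k_n\hat B$. Otherwise, let $m=E(\varepsilon-a\mid\varepsilon>a)$. Assumption A3 and the Paley–Zygmund inequality give $\mathbb P(\varepsilon>a+m/2)\ge p/(4c_0)$. By (7), at least $np/(16c_0)$ errors exceed $a+m/2$, so

$$\hat B\gtrsim npm^2\gtrsim nV(a)\ge nB_u(\phi)/2 .$$

Hence $nA_u(\tilde\phi)\le nA_u(\phi)\lesssim(n\Gamma(u)\hat B)^{1/2}$, and (8) completes the proof. ■

Set $t=u_n/2$ and $\gamma=t^{-1/r}$. By (3) and (4), $n\Gamma(t)<\gamma$ and $\gamma\gtrsim n^{1/(2r+1)}$. From now on, we condition on errors belonging to $\mathcal A_n$. All bounds are uniform over such errors. Lemma A1 gives

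$$n\Gamma(st;F_n)\lesssim s^2\gamma,\qquad s=1,2,\ldots. \tag{9}$$

Let $\mathcal O=\{x\in\mathbb R^n:\varepsilon_i\le\varepsilon_j\Rightarrow x_i\le x_j\}$, and let $\omega(g)=\sup\{\langle g,x\rangle:x\in\mathcal O,\ |x|\le1\}$. The projection of $g\sim N(0,I_n)$ onto the cone of nondecreasing sequences has expected squared norm $\sum_{j\le n}1/j$ (Amelunxen et al., 2014). Thus $E\omega(g)\le(1+\log n)^{1/2}$.

Let $\Phi$ consist of the $\phi\in\mathcal S$ that have Lipschitz constant at most $1/(t\sqrt\gamma)$ and satisfy $\sum_i\phi(\varepsilon_i)^2\le1$. Define

$$\Lambda(g)=\sup_{\phi\in\Phi}\sum_{i=1}^ng_i\,\phi(\varepsilon_i+tg_i)\ \ge0 .$$

**Lemma A2.** *There is a constant $c_1>0$ such that $\Lambda(g)\le c_1\sqrt\gamma+Z(g)$, where $Z\ge0$ and $EZ(g)\lesssim\log^3n$ for $g\sim N(0,I_n)$.*

*Proof.* For $\phi\in\Phi$ and an integer $s\ge1$, let $\delta_{is}=\phi(\varepsilon_i+st)-\phi(\varepsilon_i-st)$ and $\Sigma_s=\sum_i\delta_{is}$. We have $0\le\delta_{is}\le2s/\sqrt\gamma$ and $\phi(\varepsilon_i\pm st)^2\le2\phi(\varepsilon_i)^2+2\delta_{is}^2$. By (9),

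$$\Sigma_s^2\lesssim s^2\gamma\,(1+s\Sigma_s/\sqrt\gamma),$$

so $\Sigma_s\lesssim s^3\sqrt\gamma$.

Let $\eta_{is}=\mathbb 1(s-1<|g_i|\le s)$ and $p_s=E\eta_{is}$. Define

$$Z_s=\max_I\sum_{i:\,\varepsilon_i\in I}(\eta_{is}-2p_s),$$

where $I$ ranges over all intervals, including the empty one. There are at most $n^2+1$ distinct sums, and the exponential of each has expectation at most one. Since also $Z_s\le\sum_i\eta_{is}$, we obtain $EZ_s\le\min\{\log(n^2+1),np_s\}$.

On $[\min_i\varepsilon_i-st,\max_i\varepsilon_i+st]$, the function $\phi$ increases by at most $2+2s/\sqrt\gamma\le4s$. Therefore

$$\sum_i\eta_{is}\delta_{is}=\int\sum_i\eta_{is}\mathbb 1(|w-\varepsilon_i|\le st)\,d\phi(w)\le2p_s\Sigma_s+4sZ_s .$$

It follows that

$$\sum_ig_i\phi(\varepsilon_i+tg_i)\le\omega(g)+\sum_ss\sum_i\eta_{is}\delta_{is}\le2\sum_ssp_s\Sigma_s+\Big\{\omega(g)+4\sum_ss^2Z_s\Big\}.$$

Because $p_s\le2e^{-(s-1)^2/2}$, the first term is $O(\sqrt\gamma)$ and the term in braces has expectation $O(\log^3n)$. ■

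We also use Gordon's (1988) inequalities, combined with Gaussian concentration. Let $G$ be an $m\times n$ standard Gaussian matrix. Let $\mathcal X$ be a closed subset of the unit sphere, with Gaussian width $w(\mathcal X)=E\sup_{x\in\mathcal X}\langle g,x\rangle$. For $s>0$, with probability at least $1-2e^{-s^2/2}$,

$$\sqrt{m-1}-w(\mathcal X)-s\le|Gx|\le\sqrt m+w(\mathcal X)+s\qquad\text{for all }x\in\mathcal X. \tag{10}$$

*Step 1: The slope and a high-probability event.* Let $M$ be a large constant, on which no implicit constant will depend. Put

$$d=\lceil M\gamma\rceil,\qquad\beta_0=L_{K^{1/2}}\zeta_d,\qquad\nu=\sqrt{v_d}\asymp M^{-r}t .$$

Then $\|\beta_0\|_K=1$, and the only nonzero coordinate of $\beta_0$ is $\theta_d(\beta_0)=\nu$. For $D\in\mathcal D=\{d,2d,4d,\ldots\}$, define

$$\mathcal X_D=\big\{x:|x|=1,\ \langle g,x\rangle\le8\Lambda(g)+48\sqrt{D/M}\ \text{ for all }g\in\mathbb R^n\big\}.$$

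This closed set depends only on the errors. Take $M$ so large that $(16c_1+48)/\sqrt M\le1/8$. Since $\log^3n=o(\sqrt\gamma)$, Lemma A2 gives $w(\mathcal X_D)\le\sqrt D/8$.

With probability tending to one, the following hold for all $D\in\mathcal D$:

- (a) $\Lambda(\xi^d)\le2c_1\sqrt\gamma$;
- (b) $\sum_{k\le D}\langle\xi^k,x\rangle^2\le4D|x|^2$ for all $x\in\mathcal O$;
- (c) $\sum_{k\le D,\,k\ne d}\langle\xi^k,x\rangle^2\ge D/4$ for all $x\in\mathcal X_D$.

Statement (a) follows from Lemma A2 and Markov's inequality. Statements (b) and (c) follow from (10) with $s=\sqrt D/8$, with total failure probability at most $4\sum_{D\in\mathcal D}e^{-D/128}$.

On this event, suppose that some $\hat\beta=\hat\beta_{\ell,\lambda,a}$ satisfies $\|\hat\beta-\beta_0\|_C\le\nu/2$. We derive a contradiction.

*Step 2: The optimality condition.* Write $\hat\theta=\theta(\hat\beta)$, $\Delta=\hat\theta-\theta(\beta_0)$, and $z=\sum_k\Delta_k\xi^k$. Then $|\Delta|\le\nu/2$ and $\hat\theta_d\ge\nu/2$. The subgradient condition for (2) gives

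$$\hat\theta_k=v_k\langle\xi^k,\psi\rangle,\qquad\psi_i\in\frac1{2n\lambda}\,\partial\ell(\varepsilon_i+a_0-a-z_i).$$

Since $\hat\theta_d>0$, we may write $\psi=\kappa x$ with $\kappa>0$ and $|x|=1$. Put $S_k=\langle\xi^k,x\rangle$. Then $S_d>0$, and $\Delta_k=\kappa v_kS_k$ for $k\ne d$.

Let $c_2=\sup_kv_k/v_{2k}$, which is finite by A1. Let $D$ be the smallest member of $\mathcal D$ for which

$$\kappa v_D\sqrt D\le c_2\nu. \tag{11}$$

By minimality,

$$D>d\quad\text{implies}\quad\kappa v_D\sqrt D>\nu. \tag{12}$$

*Step 3: Smoothing the score.* Put $b=t\sqrt{D/M}\ge t\sqrt\gamma$ and $\tilde\ell(w)=\ell(w+a_0-a)/(2n\lambda\kappa)$. Let $\phi(w)$ be the unique solution $q$ of $q\in\partial\tilde\ell(w-bq)$. This is the Moreau–Yosida regularization of $\partial\tilde\ell$, which also underlies the effective score of Donoho & Montanari (2016).

The function $\phi$ is nondecreasing and $1/b$-Lipschitz. If $\ell$ is an expectile loss, $\phi$ has the same kink as $\tilde\ell'$, with the slopes $c_\pm$ replaced by $c_\pm/(1+bc_\pm)$. Thus $\phi\in\mathcal S$ for either class.

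With $y=bx-z$, we have $x_i=\phi(\varepsilon_i+y_i)$. Define

$$x_i^*=\phi(\varepsilon_i),\qquad\rho=\max(1,|x^*|),\qquad R=\langle y,x-x^*\rangle.$$

Then $x^*\in\mathcal O$ and $\phi/\rho\in\Phi$. Monotonicity and the Lipschitz bound give

$$R\ge b|x-x^*|^2\ge b(\rho-1)^2. \tag{13}$$

For any real $g_i$,

$$g_i\phi(\varepsilon_i+y_i)\le g_i\phi(\varepsilon_i+tg_i)+\frac{y_i}{t}\{\phi(\varepsilon_i+y_i)-\phi(\varepsilon_i)\}.$$

To check this, suppose by symmetry that $g_i\ge0$, and note that the last term is nonnegative. If $y_i\le tg_i$, monotonicity suffices. Otherwise, use $g_i<y_i/t$ and $\phi(\varepsilon_i)\le\phi(\varepsilon_i+tg_i)$. Summing over $i$ yields

$$\langle g,x\rangle\le\rho\Lambda(g)+R/t\qquad\text{for all }g\in\mathbb R^n. \tag{14}$$

*Step 4: Bounds on $\rho$ and $R$.* With $S_k^*=\langle\xi^k,x^*\rangle$,

$$R=b\langle x,x-x^*\rangle+\sum_k\Delta_k(S_k^*-S_k).$$

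The first term is at most $2b\rho$. Since $\Delta_kS_k\ge0$ for $k\ne d$, statement (b) gives

$$\sum_{k\le D}\Delta_k(S_k^*-S_k)\le\nu\sqrt D\,\rho+\nu S_d/2 .$$

By (14) and (a), $S_d\le2c_1\rho\sqrt D+R/t$. For $k>D$, use $S_k(S_k^*-S_k)\le(S_k^*)^2/4$ and apply (b) on dyadic blocks. By A1 and (11),

$$\sum_{k>D}\Delta_k(S_k^*-S_k)\le\kappa\rho^2\sum_{j\ge0}2^{j+1}D\,v_{2^jD}\lesssim\kappa Dv_D\rho^2\lesssim\nu\sqrt D\,\rho^2 .$$

Together, these bounds give $R\le2b\rho+c_3\nu\sqrt D\rho^2+\nu R/(2t)$ for a constant $c_3$.

Now $\nu/t\lesssim M^{-r}$ and $\nu\sqrt D/b\lesssim M^{1/2-r}$. Since $r>1/2$, we can fix $M$ so that $\nu\le t$ and $c_3\nu\sqrt D\le b/8$. Then

$$R\le4b\rho+b\rho^2/4 .$$

With (13), this forces $\rho\le8$ and hence $R\le48b$. By (14), $x\in\mathcal X_D$.

*Step 5: The contradiction.* Statement (c) gives $\nu/2\ge|\Delta|\ge\kappa v_D\sqrt D/2$. By (12), $D=d$, so $\kappa v_d\le\nu/\sqrt d$. Since $x\in\mathcal X_d$, statement (a) gives $S_d\le(16c_1+48)\sqrt{d/M}\le\sqrt d/8$. Thus $\hat\theta_d=\kappa v_dS_d\le\nu/8$, contradicting $\hat\theta_d\ge\nu/2$.

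Every estimate in the class therefore has $\|\hat\beta-\beta_0\|_C>\nu/2\asymp M^{-r}u_n$. This proves Theorem 1. ■

*Proof of Theorem 2.* We first give a sufficient condition on a loss and then construct losses that satisfy it.

**Lemma A3.** *Assume A1 and A2, and let $t=t_n\to0$. Let $\ell=\ell_n$ be convex with a continuous derivative $\phi$ such that $E\phi(\varepsilon)=0$. Suppose that there are functions $\delta^\pm$ of $\varepsilon$ with*

$$0\le\delta^\pm\le\pm\{\phi(\varepsilon\pm2t)-\phi(\varepsilon)\},\qquad E\delta^+=E\delta^-=\mu>0,$$

*and that $W=|\phi(\varepsilon)|+\delta^++\delta^-$ satisfies $EW^2\lesssim n\mu^2t^{1/r}$. With $\lambda=\mu t$, for every sufficiently large $M$,*

$$\limsup_{n\to\infty}\ \sup_{a_0,\ \|\beta_0\|_K\le1}\mathbb P\{\|\hat\beta_{\ell,\lambda}-\beta_0\|_C>Mt\}\lesssim M^{-1/(4r)}.$$

*Proof.* The derivative $\phi$ takes both signs, so $\ell$ is coercive and a joint minimizer exists. Consider a perturbation $(\alpha,h)$ of $(a_0,\beta_0)$. Put $z=\alpha+\langle X,h\rangle$ and $\sigma^2=Ez^2=\alpha^2+\|h\|_C^2$. Convexity gives

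$$\ell(\varepsilon-z)-\ell(\varepsilon)\ge m(\varepsilon,z):=-z\phi(\varepsilon)+\delta^-(z-2t)_++\delta^+(-z-2t)_+ .$$

By A2, $Ez^4\lesssim\sigma^4$, so Hölder's inequality gives $E|z|\ge c\sigma$ for some $c>0$. By independence, $Em\ge\mu(c\sigma-2t)$.

Let $\mathcal B=\{(\alpha,h):\sigma\le Mt,\ \|h\|_K^2\le M\}$, and let

$$U=\sup_{\mathcal B}\Big|\frac1n\sum_im(\varepsilon_i,z_i)-Em\Big|.$$

On $\mathcal B$, the objective exceeds its value at $(a_0,\beta_0)$ by at least

$$\mu(c\sigma-2t)+\mu t\big(\|h\|_K^2-2\|h\|_K\big)-U.$$

For large $M$, this is at least $c'\mu tM-U$ on the boundary of $\mathcal B$, with $c'>0$. If $U<c'\mu tM$, convexity places every minimizer in $(a_0,\beta_0)+\mathcal B$.

The function $m(\varepsilon,\cdot)$ vanishes at zero and is $W$-Lipschitz. Let $e_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991) give $EU\le4E\sup_{\mathcal B}|n^{-1}\sum_ie_iW_iz_i|$. Each of $\sum_ie_iW_i$ and $\sum_ie_iW_i\xi_{ik}$ has second moment $nEW^2$. Splitting the coordinates of $h$ at $D=\lceil(t\sqrt M)^{-1/r}\rceil$ and applying the Cauchy–Schwarz inequality, we obtain

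$$EU\lesssim\Big(\frac{EW^2}{n}\Big)^{1/2}\Big\{Mt\sqrt{D+1}+\Big(M\sum_{k>D}v_k\Big)^{1/2}\Big\}\lesssim\mu tM^{1-1/(4r)}.$$

Markov's inequality completes the proof. ■

Choose $t\in[u_n,2u_n]$ with $n\Gamma(t)\ge t^{-1/r}$. By (4), $t\to0$.

*Convex losses.* Choose $\phi_0\in\mathcal S_{\rm cv}$ for which $A=A_t(\phi_0)$ and $B=B_t(\phi_0)$ satisfy $A^2/B\ge\Gamma(t)/2$. The function $s\mapsto E\phi_0(\varepsilon+s)$ is continuous on $[-t,t]$. Choose $s$ at which it equals the average of its endpoint values, and set

$$\phi(w)=\phi_0(w+s)-E\phi_0(\varepsilon+s),\qquad\delta^\pm=\pm\{\phi_0(\varepsilon\pm t)-\phi_0(\varepsilon+s)\}.$$

Then $\mu=A/2$ and $EW^2\lesssim B\lesssim n\mu^2t^{1/r}$. Lemma A3 applies to an antiderivative of $\phi$.

*Expectile losses.* After a reflection if necessary, there is a hinge $h_{a,t}$ whose values $A$ and $B$ in (6) satisfy $A^2/B\ge\Gamma(t)/4$.

If $a\le E\varepsilon$, then $A\le2t$ and $B\ge V(E\varepsilon)>0$. Hence $\Gamma(t)\lesssim t^2$, so $nt^{2+1/r}\gtrsim1$. Lemma A3 applies with $\phi(w)=w-E\varepsilon$ and $\delta^\pm=2t$, which corresponds to $\tau=1/2$.

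If $a>E\varepsilon$, set

$$q=\frac{E(\varepsilon-a)_+}{E(a-\varepsilon)_+}\in(0,1),\qquad\phi(w)=(w-a)_+-q(a-w)_+,\qquad\delta^\pm=\min\{(\varepsilon-a)_+,2t\}.$$

Then $E\phi(\varepsilon)=0$ and $\mu=A$, and the bounds on $\delta^\pm$ in Lemma A3 hold. Moreover,

$$E(a-\varepsilon)_+\ge\max\{a-E\varepsilon,\ E(E\varepsilon-\varepsilon)_+\},\qquad E(a-\varepsilon)_+^2\le(a-E\varepsilon)^2+\operatorname{Var}(\varepsilon).$$

Thus $E(a-\varepsilon)_+^2\lesssim\{E(a-\varepsilon)_+\}^2$, which gives $EW^2\lesssim V(a)\le B\lesssim n\mu^2t^{1/r}$. With $\tau=1/(1+q)$, the score $\phi$ is the derivative of $r_\tau(\cdot-a)/(2\tau)$. The shift is absorbed by the intercept and the factor $2\tau$ by $\lambda$, so Lemma A3 proves Theorem 2. ■

*Proof of Corollary 1.* By (6), the ratio for $h_{a,u}$ is at most $4u^2\mathbb P(\varepsilon>a)^2/V(a)$. Hence $\Gamma_{\rm ex}(u)\le8I_{\rm ex}u^2$, which together with (4) proves the first claim. For fixed $a$ with $V(a)>0$, the same ratio divided by $u^2$ tends to $2\mathbb P(\varepsilon>a)^2/V(a)$ as $u\to0$. The lower tail is symmetric. If $I_{\rm ex}=\infty$, then $\Gamma_{\rm ex}(u)/u^2\to\infty$, which proves the second claim. ■

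*Proof of Corollary 2.* The first inequality follows from $\mathcal S_{\rm ex}\subset\mathcal S_{\rm cv}$. Let $f$ be the density, let $a$ lie in the interior of its support, and put $p=\mathbb P(\varepsilon>a)$. Since the hazard rate is nondecreasing, $V(a)\le2p^3/f(a)^2$. For the hinge $h_{a-2u,u}$, Equation (6) gives $A\ge2up$ and $B\le3V(a)+4uA$. Therefore

$$4\Gamma_{\rm ex}(u)\ge\min\{u^2f(a)^2/p,\ p\}. \tag{15}$$

By reflection, (15) also holds with $p=F(a)$, and hence with $p=p(a):=\min\{F(a),1-F(a)\}$.

Take $u=u_{n,\rm ex}/2$ and $q=4u^{-1/r}/n$, so that $q>4\Gamma_{\rm ex}(u)$ and $q\ge1/n$. By (15), $f^2\le qp/u^2$ wherever $p\ge q$. Bounding $\log f$ by its tangent and integrating in the direction of decrease gives $|f'|/f\le f/p$ almost everywhere on the support.

Let $g=\sqrt f\,\min\{1,(p/q-1)_+\}$. This function is absolutely continuous and vanishes where $p\le q$. It satisfies $\int(\sqrt f-g)^2\le4q$ and $|g'|\le3f^{3/2}/p$. Hence

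$$\int(g')^2\le\frac{9q}{u^2}\int_{\{p\ge q\}}\frac fp\le\frac{18q\log n}{u^2}.$$

By (5) and the triangle inequality, every $s>0$ satisfies

$$n\Gamma_{\rm cv}(u/s)\lesssim nq\,(1+s^{-2}\log n)\lesssim u^{-1/r}(1+s^{-2}\log n).$$

Thus $n\Gamma_{\rm cv}(u/s)<(u/s)^{-1/r}$ whenever $s$ exceeds a sufficiently large multiple of $(\log n)^{r/(2r+1)}$. It follows that $u_{n,\rm cv}\gtrsim u_{n,\rm ex}(\log n)^{-r/(2r+1)}$. ■
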